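# Last-Iterate Rates Beyond 1/T for Stochastic Softmax Policy Gradient in Bandits and Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic softmax policy gradient (PG) for bandits and tabular Markov decision processes (MDPs). Lu et al. (2024) showed that exponentially decreasing step-sizes need between $\tilde O(1/\varepsilon)$ and $\tilde O(1/\varepsilon^3)$ iterations. Their fast rate requires a step-size below an unknown gap-dependent threshold, and both rates contain an uncontrolled constant that depends on the trajectory. We first bound this constant uniformly in time for small step-sizes, and obtain a last-iterate $\tilde O(1/T)$ rate without oracle knowledge when the optimal actions are unique. We then give a step-size rule, for the same update, whose last iterate has expected sub-optimality at most
$$(1+o(1))\,\frac{40\,S}{(1-\gamma)^2\,T\ln T}.$$
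This holds for every MDP with $S$ states, discount factor $\gamma$ and a fully supported initial distribution, with ties allowed. The rule's only inputs are $T$ and $\gamma$. Finally, we prove that no step-size rule improves on the order $1/(T\ln T)$ uniformly over the initial policies covered by this guarantee.

## 1 Introduction

The tabular softmax parameterization is the standard model for studying the global convergence of PG methods. With exact gradients, softmax PG converges to an optimal policy (Agarwal et al., 2021), and its rate with a small constant step-size is $\Theta(1/T)$ (Mei et al., 2020).

With stochastic gradients, the rates of Yuan et al. (2022) and Mei et al. (2021, 2023) use step-sizes that depend on the unknown environment. Lu et al. (2024) proposed to use instead the exponentially decreasing step-sizes of Li et al. (2021). Their main result (Theorem 5) interpolates between $\tilde O(1/\varepsilon)$ and $\tilde O(1/\varepsilon^3)$ iterations. It has three limitations.

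- The fast rate needs an initial step-size of order $\Delta^2$, where $\Delta$ is the smallest difference between two action values in a state.
- The guarantee is for the best iterate.
- The proof depends on a quantity $1/\mu$ of order $\mathbb E[\sup_t\max_s\pi_t(a^*(s)|s)^{-2}]$. This is only shown to be finite for each fixed $T$, so it could grow with $T$ and change the rate.

Later work proved almost sure convergence for every constant step-size, in bandits (Mei et al., 2024) and in finite-horizon MDPs (Robertson et al., 2025). Rates in expectation are more delicate: Baudry et al. (2025) showed that a constant step-size above a gap-dependent threshold can cause polynomial regret. For bandits with small gap-dependent step-sizes, Lattimore (2026) proved $O(\ln^2T)$ regret, and Jia and Ouyang (2026) proved $O(\ln T)$ regret. To our knowledge, no expected rate faster than $1/T$ is known for this update, even with oracle knowledge. We make the following contributions.

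**Contribution 1**: In Section 3, we construct a global Lyapunov function for stochastic softmax PG in discounted MDPs. It gives a last-iterate bound for every sufficiently small deterministic schedule. When the optimal actions are unique, it bounds $1/\mu$ independently of $T$, and shows that exponentially decreasing step-sizes with $\eta_0=1/\ln T$ always attain the fast rate.

**Contribution 2**: In Section 4, we give a rule that switches between two step-sizes and attains the last-iterate rate $O(1/(T\ln T))$. It needs no uniqueness assumption. Its leading constant does not depend on the gaps, the number of actions or the initial policy.

**Contribution 3**: In Section 4.3, we prove a matching lower bound for all step-size rules, including rules tuned to the instance.

| | Expected sub-optimality | Setting | Needed to set $\eta$ | Trajectory-dependent constant |
|---|---|---|---|---|
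| Mei et al. (2023) | $O(1/T)$ | bandits | gap | yes |
| Lu et al. (2024) | $\tilde O(T^{-1/3})$ to $\tilde O(1/T)$, best iterate | bandits, MDPs | $T$; gap for the fast rate | yes |
| Jia and Ouyang (2026) | $O(\ln T/T)$, averaged over iterates | bandits | gap | no |
| **Theorem 2** | $O(1/(T\ln T))$, last iterate | bandits, MDPs | $T,\gamma$ | no |

*Table 1: Rates for stochastic softmax PG on a fixed instance.*

## 2 Problem Setup & Background

Consider an MDP $(\mathcal S,\mathcal A,\mathcal P,r,\rho,\gamma)$ with $S$ states, $A\ge2$ actions, mean rewards $r(s,a)\in[0,1]$ and $\gamma\in[0,1)$. As in Lu et al. (2024), we assume $\rho_{\min}:=\min_s\rho(s)>0$. Bandits are the case $S=1$, $\gamma=0$.

We write $V^\pi,Q^\pi,A^\pi$ for the value, action-value and advantage functions, and $d^\pi_{s_0},d^\pi_\rho$ for the normalized discounted visitation distributions. Set
$$w^\pi(s):=\frac{d^\pi_\rho(s)}{1-\gamma}\ge\rho_{\min},\qquad B:=\frac1{(1-\gamma)^2}.$$
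The policy is $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, the objective is $f(\theta):=V^{\pi_\theta}(\rho)$, and the sub-optimality is $\delta(\theta):=V^*(\rho)-f(\theta)$. We abbreviate $\pi_t:=\pi_{\theta_t}$. The expectation $\mathbb E_t$ is conditional on the history before the $t$-th sample.

**Assumption 1.** In iteration $t$, each state $s$ has a sampled action $a_t(s)\sim\pi_t(\cdot|s)$ and a random weight $Y_t(s)\in[0,B]$ with
$$\mathbb E_t[Y_t(s)\mid a_t(s)=a]=w^{\pi_t}(s)\,Q^{\pi_t}(s,a).$$
The samples of different states may be dependent.

**Update 1** (Stochastic softmax PG). $\theta_{t+1}=\theta_t+\eta_tg_t$, where
$$g_t(s,a):=Y_t(s)\big(\mathbb 1\{a_t(s)=a\}-\pi_t(a|s)\big).$$

This covers both estimators of Lu et al. (2024). For bandits, $Y_t\in[0,1]$ is the observed reward. For their parallel importance sampling estimator, $Y_t(s)=w^{\pi_t}(s)Q^{\pi_t}(s,a_t(s))$.

It also covers a model-free estimator that uses one trajectory. Stop the trajectory at a geometric time to draw $s\sim d^{\pi_t}_\rho$ and $a_t(s)$. Continue for an independent geometric time, and let $Y_t(s)$ be $B$ times the last reward. The other states get weight zero and an independently drawn action.

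Assumption 1 gives $\mathbb E_tg_t=\nabla f(\theta_t)$, where $[\nabla f]_{s,a}=w^\pi(s)\pi(a|s)A^\pi(s,a)$. It also gives
$$\sum_ag_t(s,a)=0,\qquad|g_t(s,a)|\le B,\qquad\mathbb E_t|g_t(s,a)|\le2B\,\pi_t(a|s).\tag{1}$$
A *step-size rule* chooses $\eta_t\ge0$ from the history before the $t$-th sample.

For $v\in\mathbb R^S$, let $A_v(s,a):=r(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)v(s')-v(s)$. The performance difference identity (Kakade and Langford, 2002) states that
$$V^\pi(s_0)-v(s_0)=\frac1{1-\gamma}\sum_{s,a}d^\pi_{s_0}(s)\,\pi(a|s)\,A_v(s,a).\tag{2}$$

Let $D:=\{(s,a):Q^*(s,a)<V^*(s)\}$ be the set of sub-optimal pairs. We assume $D\neq\emptyset$, since otherwise $\delta\equiv0$. Let $m$ be the largest number of optimal actions in a state that also has a sub-optimal action. By (2),
$$\delta=\sum_{s,a}w^\pi(s)\pi(a|s)\,[V^*(s)-Q^*(s,a)]\ \asymp\sum_{(s,a)\in D}\pi(a|s)\ \asymp\ \|V^*-V^\pi\|_\infty,\tag{3}$$
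where $\asymp$ hides positive factors that depend only on the MDP.

Fix $c_0\in(0,1/A]$. Let $\Pi$ be the set of softmax policies that give the optimal actions of each state total probability at least $c_0$. Let $\Pi_T\subset\Pi$ contain those whose probabilities are all at least $T^{-2}$. Every fixed initialization lies in $\Pi_T$ for some $c_0$ and all large $T$. No algorithm below uses $c_0$.

## 3 Policy Gradient with Prescribed Step-Sizes

We start with step-sizes that are fixed in advance. The following theorem is proved in Appendix B.

**Theorem 1.** For every MDP and $k\ge1$, there are $\bar\eta>0$ and $C<\infty$, with $C$ also depending on $c_0$, such that the following holds. Run Update 1 from $\pi_1\in\Pi$ with any deterministic step-sizes $\eta_t\in[0,\bar\eta]$. Then, for all $T$,
$$\mathbb E\big[\delta(\theta_{T+1})^{mk}\big]\le\frac{C}{\big(1+\sum_{t=1}^T\eta_t\big)^k}.$$
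Moreover, every state with a unique optimal action $a^*(s)$ satisfies
$$\mathbb E\Big[\sup_{t\ge1}\pi_t(a^*(s)|s)^{-k}\Big]\le C.$$

With $k=2$, the second statement bounds $1/\mu$ uniformly over horizons and small schedules. The threshold $\bar\eta$ is unknown, but any $\eta_0$ that vanishes with $T$ eventually falls below it.

**Corollary 1.** Suppose $m=1$. Let $\eta_t=\eta_0(\beta/T)^{t/T}$, with $\beta\ge1$ fixed and $0<\eta_0=\eta_0(T)\to0$. Then $\mathbb E[\delta(\theta_{T+1})]=O(\ln T/(\eta_0T))$. In particular, $\eta_0=1/\ln T$ gives $O(\ln^2T/T)$.

This follows from Theorem 1 with $k=1$, because $\eta_t\ge\eta_0/e$ for $t\le T/\ln T$. Thus the schedule of Lu et al. (2024) attains its fast rate at the last iterate once $\eta_0$ is reduced by a logarithmic factor.

## 4 Faster Rates

### 4.1 A Two-Level Step-Size Rule

Suppose the policy is within about $1/T$ of a deterministic policy. A step-size of order $\ln T$ then speeds up progress, and one unlucky sample does only limited damage. The following rule takes such steps, and uses small steps to repair the damage.

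**Algorithm 1.** Set
$$L:=\ln T,\qquad\eta_-:=\frac1L,\qquad\eta_+:=\frac L{4B},\qquad\xi:=\frac{L^6}T,\qquad n:=\lfloor T/10\rfloor.$$
Run Update 1 for $T$ iterations, with step-sizes chosen as follows.

1. *Warm-up.* Take $n$ steps of size $\eta_-$. Let $\mathcal S_+$ be the set of states that received a positive weight during these steps. From now on, write $q_s:=1-\max_a\pi_t(a|s)$ and $q:=\sum_{s\in\mathcal S_+}q_s$.
2. *Search.* Take steps of size $\eta_-$ until $q\le\xi$. If eight sprints have already failed, halt.
3. *Sprint.* Let $\hat a(s)$ be a most probable action in state $s$, and take steps of size $\eta_+$. A step is *clean* if $a_t(s)=\hat a(s)$ for all $s\in\mathcal S_+$. After $n$ clean steps, halt. If a step is not clean, the sprint *fails*: keep that update and return to the search.

Halting means that all remaining step-sizes are zero.

### 4.2 Theoretical Convergence

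Our main result is proved in Appendix C.1.

**Theorem 2.** For every MDP, Algorithm 1 satisfies
$$\mathbb E[\delta(\theta_{T+1})]\le(1+o(1))\,\frac{40\,S}{(1-\gamma)^2\,T\ln T}\qquad\text{as }T\to\infty.$$
The $o(1)$ term is uniform over $\pi_1\in\Pi_T$ and over estimators satisfying Assumption 1.

Hence $O\big(1/(\varepsilon\ln(1/\varepsilon))\big)$ iterations suffice, with one stochastic gradient per iteration. This is better than the fast end of the interpolation in Lu et al. (2024). It also covers ties, for which their strong growth constant is infinite. Taking $S=1$ and $\gamma=0$ gives the bandit case.

**Corollary 2.** For every bandit with rewards in $[0,1]$ and every fixed $\theta_1$, Algorithm 1 satisfies
$$\limsup_{T\to\infty}\;T\ln T\cdot\mathbb E[(\pi^*-\pi_{T+1})^\top r]\le40.$$

### 4.3 Lower Bounds

Step-sizes much larger than $\ln T$ allow one unlucky sample to trap the policy until the horizon. The next theorem, proved in Appendix C.2, quantifies the resulting limit.

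**Theorem 3.** In each case below there is $c>0$, depending only on the instance, such that the bound holds for all large $T$ and every step-size rule.

(a) Suppose a state $s$ has a unique optimal action $a^*$, and $r(s,a)>0$ for all $a$. If $\pi_1(a^*|s)=1-1/T$, then $\mathbb E[\delta(\theta_{T+1})]\ge c/(T\ln T)$.

(b) For a two-armed Bernoulli bandit with means $r_1>r_2>0$ and a uniform initial policy, $\mathbb E[\delta(\theta_{T+1})]\ge c/(T\ln^3T)$.

For large $T$, the set $\Pi_T$ contains a policy as in (a). Therefore every MDP covered by (a) satisfies
$$\inf_{\text{rules}}\ \sup_{\pi_1\in\Pi_T}\mathbb E[\delta(\theta_{T+1})]=\Theta\Big(\frac1{T\ln T}\Big).$$

## 5 Discussion

Without oracle knowledge, and by changing only its step-sizes, stochastic softmax PG attains the last-iterate rate $1/(T\ln T)$ in bandits and tabular MDPs. This order is optimal over $\Pi_T$. For the uniform initial policy, our bounds for two-armed Bernoulli bandits differ by a factor $\ln^2T$, which we leave open.

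The results concern a fixed instance. The constants in Theorem 1 come partly from compactness, and the horizon at which Theorem 2 becomes accurate can be very large. Even with exact gradients, softmax PG can take exponential time (Li et al., 2023). The parameters of Algorithm 1 were chosen for the proof, and we make no empirical claims.

The lower bounds concern the iterate of Update 1, with step-sizes chosen before the sample. They do not cover baselines or rounding of the final policy.

---

# Supplementary Material

**Organization of the Appendix.** Appendix A defines the drift condition used in the proofs. Appendix B proves Theorem 1, and Appendix C proves Theorems 2 and 3.

## A Definitions

The positive constants $c,C$ may change from line to line. They depend only on the MDP and, where relevant, on $k$ and $c_0$.

Fix $\theta$, a step-size $\eta$, and an estimator $g$ satisfying Assumption 1 at $\theta$. For a function $U$, write $\Delta U:=U(\theta+\eta g)-U(\theta)$. In Appendices A and B, all one-step statements are for $\eta\le\bar\eta$. The threshold $\bar\eta$ is reduced finitely many times and never depends on $\theta$.

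A positive function $U$ *descends with speed* $\sigma(\theta)\ge0$ on a set if, on that set,
$$|\Delta U|\le C\eta U,\qquad\mathbb E|\Delta U|\le C\eta\sigma,\qquad\mathbb E\,\Delta U\le-c\eta\sigma.\tag{4}$$
It *ascends* if the last inequality is replaced by $\mathbb E\,\Delta U\ge c\eta\sigma$. We use three rules.

- **Sums.** If $U,U'$ both descend, or both ascend, then so does $U+U'$, with speed $\sigma+\sigma'$.
- **Products.** If $U,U'$ descend, then $UU'$ descends with speed $U'\sigma+U\sigma'$.
- **Powers.** For fixed $k\ne0$, the function $U^k$ has speed $U^{k-1}\sigma$. The direction is preserved if $k>0$ and reversed if $k<0$. The first two inequalities in (4) also pass to $U^k$ without the third.

The first rule is immediate. The others follow from
$$|\Delta U\,\Delta U'|\le C\eta U|\Delta U'|,\qquad\Delta(U^k)=kU^{k-1}\Delta U\,(1+O(\eta)).$$
In both cases the expected error is $O(\eta^2)$ times the stated speed.

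## B Proofs in Section 3

**Proposition 1.** There is a function $\Psi>0$ with the following properties.

1. $\Psi$ descends everywhere, with speed at least $c\min\{1,\Psi^2\}$.
2. $\delta^m\le C\Psi$ everywhere, and $\Psi\le C\delta$ whenever $\delta\le c$.
3. $\Psi\le C$ on $\Pi$.
4. If $s$ has a unique optimal action, then $1/\pi(a^*(s)|s)\le C(1+\Psi)$.

### B.1 Proof of Theorem 1

Let $\Psi_t:=\Psi(\theta_t)$. By property 1 and the power rule, $\Psi_t^{2k}$ is a supermartingale. Property 3 then gives a constant $K$ with $1+\mathbb E\Psi_t^{2k}\le K$ for all $t$. The maximal inequality gives $\Pr(\sup_t\Psi_t\ge z)\le Kz^{-2k}$, so $\mathbb E\sup_t\Psi_t^k\le C$. With property 4, this proves the second statement.

The speed of $\Psi^k$ is at least $c\Psi^k\min\{\Psi,1/\Psi\}$. For $z\in(0,1]$,
$$\Psi^k\min\{\Psi,1/\Psi\}\ge z\big[\Psi^k-z^k(1+\Psi^{2k})\big],$$
since the right side is negative unless $z\le\Psi\le1/z$. Put $y_t:=\mathbb E\Psi_t^k\le K$ and choose $z^k=y_t/(2K)$. This yields
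$$y_{t+1}\le y_t-c\,\eta_t\,y_t^{1+1/k}.$$
By convexity of $y\mapsto y^{-1/k}$, we get $y_{t+1}^{-1/k}\ge y_t^{-1/k}+c\eta_t/k$. Summing over $t$,
$$\mathbb E\,\Psi_{T+1}^k\le C\Big(1+\sum_{t\le T}\eta_t\Big)^{-k}.\tag{5}$$
Property 2 gives the first statement. ∎

### B.2 Proof of Proposition 1

The gradient is small only where the value vector is close to that of a deterministic policy. We build a potential near each such vector and then join the pieces.

**Step 1: Local potentials.** Let $v_1,\dots,v_\ell$ be the distinct value vectors of deterministic policies, ordered so that $\rho^\top v_i$ is nondecreasing. Then $v_\ell=V^*$. Define the improving and worsening pairs
$$I_i:=\{(s,a):A_{v_i}(s,a)>0\},\qquad D_i:=\{(s,a):A_{v_i}(s,a)<0\}.$$
We have $D_\ell=D$, and $I_i$ is empty only for $i=\ell$.

Let $2\kappa$ be the smallest nonzero $|A_{v_i}(s,a)|$. Since $\rho>0$, we can choose $\lambda\in(0,\kappa/8]$ such that
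$$\max_s\,[v_j(s)-v_i(s)]>8\lambda\qquad\text{for all }i<j.\tag{6}$$
Let $N_i(z):=\{\theta:\|V^{\pi_\theta}-v_i\|_\infty<z\}$. The sets $N_i(4\lambda)$ are disjoint. On $N_i(4\lambda)$ we have $|A^\pi-A_{v_i}|\le\kappa$. So $A^\pi\ge\kappa$ on $I_i$ and $A^\pi\le-\kappa$ on $D_i$.

Take the functions $G_{sa}$ from Lemma 1 in Appendix B.3, and set
$$P_i:=\sum_{D_i}\frac1{G_{sa}},\qquad J_i:=\sum_{I_i}\frac1{G_{sa}},\qquad R_i:=\sum_{D_i\cup I_i}\frac{\pi(a|s)}{G_{sa}}.$$
Then $P_i+J_i\le SA$. By Lemma 1, on $N_i(4\lambda)$,
$$\mathbb E\,\Delta(P_i-J_i)\le-c\eta R_i,\qquad\mathbb E|\Delta(P_i-J_i)|\le C\eta R_i.\tag{7}$$
By (2), some pair in $D_i\cup I_i$ has probability at least $c\|V^\pi-v_i\|_\infty$. Lemma 1(a) therefore gives
$$R_i\ge c\,\|V^\pi-v_i\|_\infty^{A+1},\qquad R_i\ge c\,(P_i+J_i)^2.\tag{8}$$

**Step 2: A version of the objective that is flat near each $v_i$.** Let $\mathcal K$ be the compact set of $z\in[0,1/(1-\gamma)]^S$ with $\|z-v_i\|_\infty\ge\lambda/2$ for all $i$.

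For each $z\in\mathcal K$, choose a strictly positive vector $p$ with $p^\top z\neq p^\top v_i$ for all $i$. Choose a smooth nondecreasing $h$ that is constant near every $p^\top v_i$ and has $h'(p^\top z)>0$. All partial derivatives of $h(p^\top\cdot)$ are then positive near $z$.

By compactness, a scaled finite sum of these functions is a smooth $F$ such that:

- $\partial_sF\ge0$ everywhere and $\partial_sF\ge1$ on $\mathcal K$, for every $s$;
- for some $\lambda'\in(0,\lambda/2]$, $F$ is constant within sup-norm distance $2\lambda'$ of each $v_i$.

Put $\Phi(\theta):=F(V^*)-F(V^{\pi_\theta})\ge0$. Outside $N_\ell(\lambda)$ we have $\Phi\ge\lambda/2$. Indeed, the segment from $V^\pi$ to $V^*$ is coordinatewise nondecreasing, and its part at distance between $\lambda/2$ and $\lambda$ from $V^*$ lies in $\mathcal K$.

The map $\theta\mapsto V^{\pi_\theta}$ has bounded first and second derivatives, being a smooth function on the compact policy set composed with the softmax. Hence $\|\Delta V\|_\infty\le C\eta$, $|\Delta\Phi|\le C\eta$, and
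$$\mathbb E\,\Delta\Phi=-\eta\sum_{s_0}\partial_{s_0}F\cdot\langle\nabla V^\pi(s_0),\nabla f\rangle+O(\eta^2).$$
By the policy gradient formula,
$$\langle\nabla V^\pi(s_0),\nabla f\rangle=\sum_{s,a}\frac{d^\pi_{s_0}(s)}{1-\gamma}\,w^\pi(s)\,[\pi(a|s)A^\pi(s,a)]^2\ge0.$$
The $\rho$-average of these inner products is $\|\nabla f\|_2^2$.

The formula for $\nabla f$ extends continuously to all policies. If it vanishes at $\pi$, every action in the support of $\pi$ has zero advantage, so $V^\pi$ is one of the $v_i$. By compactness, $\|\nabla f\|_2\ge c$ outside $\bigcup_iN_i(\lambda)$. We conclude that:

- $\mathbb E\,\Delta\Phi\le C\eta^2$ everywhere;
- $\mathbb E\,\Delta\Phi\le-c\eta$ outside $\bigcup_iN_i(\lambda)$;
- $\Delta\Phi=0$ on each $N_i(\lambda')$.

From now on write $N_i:=N_i(\lambda')$, and let $N_0$ be the complement of $N_1\cup\dots\cup N_\ell$.

**Step 3: A bounded potential.** Let $\chi_i\in[0,1]$ be a Lipschitz function of $V^\pi$ that equals $1$ on $N_i(2\lambda)$ and $0$ outside $N_i(3\lambda)$. Define
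$$U:=K_0\Phi+\sum_i\chi_i\,(P_i-J_i).$$
The sum is bounded and changes by at most $C\eta$ in one step. Choose $K_0$ so large that $U\ge1$ outside $N_\ell(\lambda)$ and $\mathbb E\,\Delta U\le-\eta$ outside $\bigcup_iN_i(\lambda)$.

On $N_i(\lambda)$, the cutoffs do not change in one step. On $N_i(\lambda)\setminus N_i$, inequalities (7) and (8) give $\mathbb E\,\Delta U\le C\eta^2-c\eta$. On $N_i$ we have $\Delta U=\Delta(P_i-J_i)$.

Also, $U=P_\ell$ on $N_\ell$, and $U\ge P_\ell\ge R_\ell\ge c$ on $N_\ell(\lambda)\setminus N_\ell$. Thus $0<U\le C$ everywhere, $U\ge c$ outside $N_\ell$, and $|\Delta U|\le C\eta U$. So $U$ descends everywhere, with speed
$$\sigma_0=1\ \text{ on }N_0,\qquad\sigma_0=R_i\ \text{ on }N_i\quad(i\ge1).$$

**Step 4: Leaving the sub-optimal regions.** The speed $\sigma_0$ can be arbitrarily small on $N_1,\dots,N_{\ell-1}$. We correct this one region at a time.

Let $i<j$. On $N_j(2\lambda)$, (2) and (6) show that some pair in $I_i$ has probability at least $c$. Hence $J_i\ge c$ there. Choose a constant $\omega$ that exceeds $J_i^{-1/A}$ on $N_j(2\lambda)$ for all $i<j$. Put $H_0:=1+U$ and, for $1\le i<\ell$,
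$$W_i:=\max\{J_i^{-1/A},\omega\},\qquad H_i:=(W_i+K_iH_{i-1})^A,$$
where the constants $K_i\ge1$ are chosen in turn.

*Claim.* $H_i$ descends everywhere with a speed $\sigma_i\ge c\sigma_0$, and $\sigma_i\ge c$ on $N_0\cup\dots\cup N_i$.

Step 3 proves the claim for $i=0$. Assume it for $i-1$. By Lemma 1(a), every pair in $I_i$ has probability at most $CJ_i^{1/A}$. Lemma 1(b) then gives $|\Delta J_i|\le C\eta J_i$ and $\mathbb E|\Delta J_i|\le C\eta J_i^{1+1/A}$. Consequently, everywhere,
$$|\Delta W_i|\le C\eta W_i,\qquad\mathbb E|\Delta W_i|\le C\eta.\tag{9}$$
There are three cases.

- *Either $\theta\in N_0\cup\dots\cup N_{i-1}$, or $\theta\in N_i$ and $W_i\le2\omega$.* Then $\sigma_{i-1}\ge c$, by the induction hypothesis and (8). By (9), for $K_i$ large enough, $W_i+K_iH_{i-1}$ descends with speed $\sigma_{i-1}$.
- *$\theta\in N_j$ with $j>i$.* Then $\Delta W_i=0$, and the same conclusion holds.
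- *$\theta\in N_i$ and $W_i>2\omega$.* Then $W_i=J_i^{-1/A}$ both before and after the step. By Lemma 1, $J_i$ ascends with speed at least $cJ_i^2$. So $W_i$ descends with speed at least $cJ_i^{1-1/A}=cW_i^{1-A}$. Hence $W_i+K_iH_{i-1}$ descends with speed at least $\sigma_{i-1}+cW_i^{1-A}$.

Taking the $A$-th power multiplies the speed by at least $\max\{1,W_i^{A-1}\}$. This proves the claim.

**Step 5: The Lyapunov function.** Let $H:=H_{\ell-1}\ge1$ and $\Psi:=HU$. On $N_\ell$ every $W_i$ equals $\omega$, so $H\le C$ and $\Psi\asymp P_\ell$. Outside $N_\ell$ we have $\Psi\asymp H\ge1$.

*Property 1.* The speed of $\Psi$ is $H\sigma_0+U\sigma_{\ell-1}$. It is at least $c$ outside $N_\ell$. On $N_\ell$ it is at least $R_\ell\ge c\Psi^2$, by (8).

*Property 2.* By (3), a small $\delta$ implies $\theta\in N_\ell$. There $\Psi\le CP_\ell\le C\delta$, by Lemma 1(a). Conversely, let $(s,a)$ be the most probable pair in $D$, with probability $x\ge c\delta$. In the product $G_{sa}$, each sub-optimal action contributes at most $1+M$, and each optimal action at most $(1+M)/x$. Hence $P_\ell\ge cx^m\ge c\delta^m$. Outside $N_\ell$, the bound $\delta^m\le C\Psi$ follows from $\Psi\ge c$.

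*Property 3.* If $\pi\in\Pi$, some deterministic optimal policy uses only actions of $\pi$-probability at least $c_0/A$. By (2), that policy uses a pair in $I_i$ for each $i<\ell$. So every such $J_i$ is at least $c$, and $\Psi\le C$.

*Property 4.* Let $v_i$ be the optimal value vector of the MDP with the pair $(s,a^*(s))$ removed. Then $i<\ell$ and $I_i=\{(s,a^*(s))\}$. Therefore
$$\frac1{\pi(a^*(s)|s)}\le\frac1{J_i}\le W_i^A\le H\le C(1+\Psi).\qquad∎$$

### B.3 Additional Lemmas

For the optimal arm of a bandit, the product below is the Lyapunov function of Jia and Ouyang (2026), up to an affine change. We need it for every state-action pair, with either sign of the advantage.

**Lemma 1.** Let $\kappa>0$, $M:=\max\{1,8AB/(\rho_{\min}\kappa)\}$, $x:=\pi(a|s)$, and
$$G_{sa}:=\prod_{b\in\mathcal A}\Big(1+M\,\frac{\pi(b|s)}{\pi(a|s)}\Big).$$

(a) $1/x\le G_{sa}\le(2M/x)^A$.

(b) Everywhere, $|\Delta G_{sa}|\le C\eta G_{sa}$ and $\mathbb E|\Delta G_{sa}|\le C\eta xG_{sa}$.

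(c) $G_{sa}$ descends where $A^\pi(s,a)\ge\kappa$ and ascends where $A^\pi(s,a)\le-\kappa$, in both cases with speed $xG_{sa}$.

*Proof.* The product is at least $1+M/x$, and each factor is at most $2M/x$. This proves (a).

Drop $s$ from the notation and let $h:=\eta g$. Then
$$G=e^{\sum_b\theta_b}\prod_b\big(e^{-\theta_b}+Me^{-\theta_a}\big),$$
and the first factor is conserved by (1). With $u_b:=x/(x+M\pi_b)$,
$$\Delta\ln G=\sum_b\ln\big(u_be^{-h_b}+(1-u_b)e^{-h_a}\big)=-h_a\sum_b(1-u_b)-\sum_bu_bh_b+\mathcal E.$$
Jensen's inequality gives $\mathcal E\ge0$. The bounds $\ln z\le z-1$ and $e^{-z}\le1-z+z^2$ (for $|z|\le1$) give $\mathcal E\le\sum_b(u_bh_b^2+h_a^2)$.

Since $u_b\pi_b\le x/M$, the bounds in (1) yield
$$|\Delta\ln G|\le C\eta,\qquad\mathbb E|\Delta\ln G|\le C\eta x,\qquad\mathbb E\,\mathcal E\le C\eta^2x,$$
$$\Big|\mathbb E\sum_bu_bh_b\Big|\le\frac{2AB\,\eta x}M\le\frac{\rho_{\min}\kappa\,\eta x}4.$$
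Also $\sum_b(1-u_b)\ge1-u_a\ge1/2$ and $\mathbb Eh_a=\eta\,w^\pi(s)\,x\,A^\pi(s,a)$.

If $|A^\pi(s,a)|\ge\kappa$, the first term of $\Delta\ln G$ therefore has expectation of magnitude at least $\rho_{\min}\kappa\eta x/2$, with sign opposite to the advantage. For small $\eta$ it dominates the other two terms. Since $\Delta G=G\,\Delta\ln G\,(1+O(\eta))$, both (b) and (c) follow. ∎

## C Proofs in Section 4

Throughout, $T$ is large and $L=\ln T$. The *odds* of an action with probability $p$ are $p/(1-p)$.

Suppose the action sampled in state $s$ has probability $1-x$. Its logit rises by $\eta Yx$, and every other logit falls by at most $\eta Yx$. Hence
$$\text{the odds of the sampled action are multiplied by a factor in }\big[e^{\eta Yx},\,e^{2\eta Yx}\big].\tag{10}$$

### C.1 Proof of Theorem 2

Let $\mathcal S^\circ:=\{s:V^*(s)>0\}$. In the other states every action is optimal and $Y_t(s)=0$ almost surely. So their logits never move, and $\mathcal S_+\subseteq\mathcal S^\circ$. Take $k=24$, and let $T$ be so large that $\eta_-\le\min\{\bar\eta,\eta_+\}$.

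**Step 1: The logits are $O(L)$.** This is a deterministic variant of a bound of Lattimore (2026). Shift $\theta_1$ so that the logits of each state sum to zero. By (1) this is preserved, so $\pi_t(a|s)\le e^{\theta_t(s,a)}$. In particular, $\theta_1(s,a)\ge-2L$.

A step lowers a logit by at most $L/4$. If the logit is below $-2L$, the step lowers it by at most $LT^{-2}/4$. Thus all logits stay above $-3L$, and $\|\theta_t\|_\infty\le3AL$ for all $t\le T+1$.

**Step 2: The iterates stay nearly optimal.** Let $t_0:=\lfloor n/2\rfloor$. Say that an *accident* occurs if $\Psi_t>T^{-1/4}$ at some $t\ge t_0$, or if the warm-up ends with $\mathcal S_+\neq\mathcal S^\circ$. From time $t_0$ until an accident, Proposition 1 gives $\delta\le CT^{-1/(4m)}=o(1)$. We show that an accident has probability $O(T^{-2})$.

By (5) and Markov's inequality, $\Psi_{t_0}\le T^{-1/3}$ except with probability $O(T^{-2})$. During any run of small steps, $\Psi^{24}$ is a supermartingale. So a run that starts with $\Psi\le T^{-1/3}$ exceeds $T^{-1/4}$ with conditional probability at most $T^{-2}$.

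For $s\in\mathcal S^\circ$ and small $\delta$, we have $\mathbb E_tY_t(s)=w^{\pi_t}(s)V^{\pi_t}(s)\ge c$. Hence $Y_t(s)>0$ with conditional probability at least $c$. The probability that the warm-up misses $s$ without an earlier accident is thus at most $e^{-cT}$.

Now consider a sprint that starts before any accident. For $s\in\mathcal S_+$, the action $\hat a(s)$ has probability at least $1-\xi$, so it is optimal by (3). By (10), clean steps do not increase $q$. A failing step multiplies each probability by at most $e^{2B\eta_+}=\sqrt T$.

So $\delta\le C\xi\sqrt T$ during the sprint and at its end. By Proposition 1, this gives $\Psi\le T^{-1/3}$. There are at most nine runs of small steps, so a union bound completes this step.

**Step 3: Searches are short.** Consider a search step before any accident. Sub-optimal pairs have probability at most $C\delta$ and advantage at most $-c$. Optimal pairs have $|A^\pi|\le C\delta$. Hence
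$$\|\nabla f\|_1\le C\delta,\qquad\sum_{(s,a)\in D}[\nabla f]_{s,a}\le-c\delta.$$

For $s\in\mathcal S^\circ$ and an optimal action $a$,
$$\mathbb E_t[Y_t(s)^2\mid a_t(s)=a]\ge\big(w^\pi(s)Q^\pi(s,a)\big)^2\ge c.$$
Fix one most probable action in each state. Every other action has probability at most $1/2$, so sampling it gives $\|g_t(s,\cdot)\|_2\ge Y_t(s)/2$. Summed over $s\in\mathcal S^\circ$, the optimal actions among these have probability at least $q-C\delta$. Therefore $\mathbb E_t\|g_t\|_2^2\ge cq-C\delta$.

For a constant $K$, define
$$\Xi:=\|\theta\|_2^2-KL\sum_{(s,a)\in D}\theta(s,a).$$
By Step 1, for $K$ large enough,
$$\mathbb E_t\,\Delta\Xi\ \ge\ -C\eta_-L\delta+\eta_-^2(cq-C\delta)+cKL\eta_-\delta\ \ge\ c\eta_-^2q\ \ge\ cL^4/T.$$
Step 1 also gives $|\Xi|\le CL^2$.

By optional stopping, from any history, the expected time until the search ends, an accident occurs, or the horizon is reached is at most $CT/L^2$. Apply Markov's inequality to successive blocks of $\lceil2CT/L^2\rceil$ steps. A search then lasts more than $n/9$ steps without an accident with probability at most $2^{-cL^2}=O(T^{-2})$.

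**Step 4: Sprints usually succeed.** Condition on the history at the start of a sprint with no earlier accident. Let $y_s:=w^\pi(s)V^*(s)$ at that time, so that $y_s\ge c$ for $s\in\mathcal S^\circ$. Number the steps of the sprint $0,1,\dots$

By (10), a clean step increases $1/q_s$ by at least $(1-\xi)\eta_+Y(s)$. As long as all earlier steps were clean, the policy is within $O(\xi)$ of its starting value and $\delta=O(\xi)$. In that case the conditional mean of the next weight is $y_s(1+O(\xi))$.

Apply the Azuma–Hoeffding inequality to the centered weights, stopped at the end of the sprint. Except with probability $ST\exp(-cT/L^9)=O(T^{-2})$,
$$\sum_{i<j}Y_i(s)\ge(1-1/L)\,j\,y_s$$
for all $s\in\mathcal S^\circ$ and all $j$ between $T/L^7$ and the length of the sprint. On this event, after $j\ge T/L^7$ clean steps,
$$q_s\le\frac{1+o(1)}{\eta_+\,j\,y_s}\le\frac C{jL}.\tag{11}$$

Let $b_j:=\xi$ for $j<T/L^7$, and $b_j:=CS/(jL)$ otherwise. A step is unclean with conditional probability at most the current $q$. So the probability that step $j$ is reached with $q\le b_j$ and is unclean is at most $b_j$. The sprint therefore fails with conditional probability at most
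$$O(T^{-2})+\sum_{j<n}b_j=O\Big(\frac{\ln L}L\Big).\tag{12}$$

If the sprint completes $n$ clean steps and (11) holds, then by (3),
$$\delta\le\sum_{s\in\mathcal S^\circ}w^\pi(s)V^*(s)\,q_s\le(1+o(1))\frac S{\eta_+n}=(1+o(1))\frac{40\,BS}{TL}.\tag{13}$$

**Step 5: Conclusion.** The exceptional events in Steps 2–4 have total probability $O(T^{-2})$. Since $\delta\le1/(1-\gamma)$, they contribute $O(T^{-2})$ to the expectation. Outside them, the algorithm halts within $n+9(n/9)+8n\le T$ steps.

If it halts after a successful sprint, (13) holds. Otherwise it halts after eight failed sprints and a ninth search. In that case $q\le\xi$ and the most probable actions are optimal, so $\delta\le C\xi$. By (12), this case contributes at most
$$C\,\frac{L^6}T\Big(\frac{\ln L}L\Big)^8=o\Big(\frac1{TL}\Big).$$
Adding the three contributions proves the theorem. ∎

### C.2 Proof of Theorem 3

Let $x_t:=1-\pi_t(a^*|s)$. By (3), it suffices to bound $\mathbb E\,x_{T+1}$ from below.

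We use a finite-horizon form of the committal argument of Mei et al. (2021). Call a policy *trapped* if a sub-optimal action in $s$ has probability at least $1-1/T$. By (10), sampling that action never lowers its probability. It is therefore sampled in all remaining steps with probability at least $(1-1/T)^T\ge1/4$. From a trapped policy, the conditional expectation of $x_{T+1}$ is thus at least $1/8$.

**Part (a).** We prove the bound for every $x_1\in[1/(9T),1/T]$. Zero step-sizes are allowed, so the bound also holds when fewer than $T$ steps remain.

Let $y:=\rho_{\min}\min_ar(s,a)>0$. Given any sampled action, $Y_t(s)$ has mean at least $y$. Hence $Y_t(s)\ge y/2$ with conditional probability at least $y/(2B)$.

Put $\Lambda:=16L/y$. Let $\tau$ be the first $t\le T$ with $\eta_t>\Lambda$, or $T+1$ if there is none. Let $\Omega$ be the event that $a_t(s)=a^*$ for all $t<\tau$. While $a^*$ is being sampled, $x_t$ stays at most $1/T$. So $\Pr(\Omega)\ge1/4$.

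On $\Omega$, by (10), each step before $\tau$ multiplies the odds of $a^*$ by at most $e^{2\Lambda Bx_t}\le1+4\Lambda Bx_t$. It therefore increases $1/x_t$ by at most $4\Lambda B$. Hence, on $\Omega$,
$$x_\tau\ge\frac1{(9+4\Lambda B)\,T}\ge\frac c{TL}.$$

If $\tau=T+1$, this is the required bound on $x_{T+1}$. Otherwise some $a\ne a^*$ satisfies
$$T^{-2}\le x_\tau/A\le\pi_\tau(a|s)\le1/2.$$
With conditional probability at least $cx_\tau$, this action is sampled with weight at least $y/2$. By (10), its odds are then multiplied by at least $e^{\Lambda y/4}=T^4$, and the policy becomes trapped.

In both cases, on $\Omega$, the conditional expectation of $x_{T+1}$ at time $\tau$ is at least $cx_\tau$. This proves (a).

**Part (b).** Let $Z_t:=\theta_t(1)-\theta_t(2)$, so that $x_t=1/(1+e^{Z_t})$ and $Z_1=0$. In one step, $Z_t$ rises by $2\eta_tx_t$ with probability $(1-x_t)r_1$. It falls by $2\eta_t(1-x_t)$ with probability $x_tr_2$, and otherwise does not move. It is therefore a submartingale up to any stopping time before which its increments are bounded.

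Call step $t$ *risky* if $Z_t-2\eta_t(1-x_t)\le-L$. Let $\tau$ be the first $t$ such that $Z_t\notin(-1/L,L)$, or step $t$ is risky, or $t=T+1$. For $t<\tau$, the possible fall is less than $Z_t+L$, and the possible rise is $e^{-Z_t}$ times the possible fall. Hence
$$-L\le Z_{t+1}\le Z_t+(Z_t+L)e^{-Z_t}\le L+2.$$
The last inequality holds because $z+(z+L)e^{-z}$ is convex on $[-1/L,L]$ and is at most $L+2$ at both endpoints. Optional stopping gives $\mathbb EZ_\tau\ge0$, so
$$\Pr(Z_\tau>-1/L)\ge\frac{1/L}{L+2+1/L}=\frac1{(L+1)^2}.$$

On this event there are three cases.

- If $Z_\tau\ge L$, then $x_\tau\in[1/(9T),1/T]$, and part (a) applies.
- If $Z_\tau<L$ and $\tau=T+1$, then $x_{T+1}\ge1/(2T)$.
- If $Z_\tau<L$ and step $\tau$ is risky, the policy becomes trapped with conditional probability at least $r_2/(2T)$.

In every case the conditional expectation of $x_{T+1}$ is at least $c/(TL)$. Multiplying by $(L+1)^{-2}$ proves (b). ∎
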